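# Sharp learning-rate conditions for sparse-aggregation SGD on non-convex objectives

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse-aggregation SGD (*SASGD*) has a local and a global learning rate. Let $\beta$ be the global rate relative to model averaging, $h$ the local step in units of $1/L$, and $\tau=hT$ the length of an aggregation interval. Existing guarantees for several learners on general smooth non-convex objectives are sufficient conditions, and essentially require $\tau=O(1)$.**

**We replace them with sharp conditions, keeping the algorithm and the assumptions. For $\tau\le1$, a convergence guarantee holds if and only if $\beta(1-(1-h)^T)<2$, the condition for quadratics. For long intervals and $h\le1$, the admissible global rates shrink to the window $|\beta-1|<(1+o(1))\sqrt{(4-h)/\tau}$. We prove convergence bounds inside this window and construct non-convergent examples outside it, with the same leading constant. In particular, lowering the global rate can destroy convergence.**

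## I. Introduction

Distributed training often saves communication by letting $p$ learners take $T$ steps between aggregations. Cong, Bhardwaj and Feng [4] introduced *SASGD*, a method of this kind with local rate $\gamma$ and global rate $\gamma_p$. It is also known as local SGD with an outer learning rate, and its one-learner case is Lookahead [21]. The main result of [4], Theorem 2 there, concerns the average squared gradient norm after $K$ aggregations and $S=MTKp$ samples. In the notation of Tab. I, it states that

$$\bar R_K\le\frac{2D_f}{S\gamma_p}+2L^2\sigma^2\gamma_p\gamma MT+L\sigma^2\gamma_p\quad\text{if}\quad \beta\tau+\frac{2\beta\tau^2}{p}\le1. \tag{1}$$

Later analyses treat model averaging, $\beta=1$, with $\tau=O(1)$ (e.g., see [22], [16], [12]). Analyses with two rates require both $\tau$ and $\beta\tau$ to be small [10], [19], [7]. For one learner, Wang *et al.* [17] allow $0\le1-\beta=O(1/\tau)$. Longer intervals are covered under weak convexity by Luo *et al.* [13], and under convexity by Khaled *et al.* [11].

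The order $1/\sqrt S$ that follows from Equation 1 is optimal [2]. These results leave open which learning rates admit a guarantee at all. We answer this question exactly for $\tau\le1$, with the exact leading constant as $\tau\to\infty$, and up to a constant factor in between.

The proofs use two inequalities about whole local paths. The first bounds the objective at any point using only the two ends of a short path. The second shows that a jump of length $d$ between two long paths costs about $Ld^2/4$, half of the quadratic term in the usual descent lemma. Our examples also show that Equation 1 needs correction when $\gamma_p\ll\gamma$.

Section II establishes the limits on the learning rates. Section III proves the matching guarantees. Section IV compares them with earlier work, and Section V concludes.

## II. Limits of sparse aggregation

We use the assumptions of [4], with independent samples.

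- Unbiased gradient: each sample gradient at $x$ has mean $\nabla f(x)$.
- Bounded variance: its variance is at most $\sigma^2$.
- Lipschitzian gradient: $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$.

We measure the initial gap from the infimum of $f$, and assume $0<h\le1$ and $\beta>0$ throughout. The letters $c$ and $C$ denote positive absolute constants whose values may change.

| Symbol | Meaning |
|---|---|
| $D_f$ | $f(x_1)-\inf f<\infty$ |
| $p,\ M,\ T,\ K$ | Learners, minibatch size, steps per interval, aggregations |
| $\eta,\ t$ | $\gamma M,\ \gamma MT$ |
| $h,\ \tau,\ q$ | $\eta L,\ tL,\ (1-h)^T$ |
| $\beta$ | $p\gamma_p/\gamma$ |
| $\bar R_K$ | Average of $\mathbb E\lVert\nabla f(x_k)\rVert^2$ over $k\le K$ |
| $\bar R_K^{\rm loc}$ | Average of $\mathbb E\lVert\nabla f(y^i_{k,j})\rVert^2$ over $i\le p$, $k\le K$, $j<T$ |

TABLE I: Notation

A minibatch gradient is the sum of $M$ sample gradients, which is the normalization behind Equation 1. In interval $k$, learner $i$ starts from $y^i_{k,0}=x_k$, and *SASGD* computes

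$$y^i_{k,j+1}=y^i_{k,j}-\eta\nabla f(y^i_{k,j})-\xi^i_{k,j},\qquad \bar y_k=\frac1p\sum_i y^i_{k,T},\qquad x_{k+1}=x_k+\beta(\bar y_k-x_k).$$

Given the past, $\xi^i_{k,j}$ has mean zero and variance at most $\gamma^2M\sigma^2$.

### A. Learning rates that prevent convergence

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. Suppose that*

$$\beta(1-q)\ge2\qquad\text{or}\qquad|\beta-1|\ge\sqrt{\frac{4-h}{\tau}}+\frac{C_1}{\tau}.$$

*Then there are an objective in at most six dimensions, satisfying the assumptions with $\sigma=0$, and a starting point such that $\|\nabla f(x_k)\|\ge\|\nabla f(x_1)\|>0$ for all $k$.*

We prescribe a trajectory and fit a function to it, as Goujaud *et al.* [9] do for the heavy-ball method. The fitting lemma is known [15], [6]. We include the convex-envelope proof of [3] because we need infinite families.

**Lemma 2.** *The points, gradients and values $(x_a,g_a,f_a)$ of a function with $L$-Lipschitz gradient satisfy*

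$$\Big|f_a-f_b-\tfrac12\langle g_a+g_b,x_a-x_b\rangle\Big|+\frac{\|g_a-g_b\|^2}{4L}\le\frac L4\|x_a-x_b\|^2. \tag{2}$$

*Conversely, every bounded family satisfying Equation 2 for all pairs is interpolated by such a function that is bounded below.*

*Proof.* Let $P_a^\pm(z)=f_a+\langle g_a,z-x_a\rangle\pm\frac L2\|z-x_a\|^2$. Minimizing $P_b^+-P_a^-$ shows that Equation 2 for all pairs is equivalent to $P_a^-\le P_b^+$ for all pairs. This proves the first claim.

For the converse, let $F$ be the convex envelope of $N=\inf_bP_b^++\frac L2\|\cdot\|^2$, and set $f=F-\frac L2\|\cdot\|^2$. Put $m=\inf_b(f_b-\|g_b\|^2/2L)$. Both $P_a^-+\frac L2\|\cdot\|^2$ and $m+\frac L2\|\cdot\|^2$ are convex minorants of $N$. Hence $\max(m,P_a^-)\le f\le P_a^+$, so $f$ interpolates the data and is bounded below.

Since $N-L\|\cdot\|^2$ is concave, $N(z+u)+N(z-u)\le2N(z)+2L\|u\|^2$. Translating convex combinations by $\pm u$ gives the same inequality for $F$. Thus $f+\frac L2\|\cdot\|^2$ is convex and $f-\frac L2\|\cdot\|^2$ is concave, which makes $\nabla f$ $L$-Lipschitz. □

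*Proof of Theorem 1.* If $\beta(1-q)\ge2$, take $f(x)=Lx^2/2$, for which $x_{k+1}=(1-\beta(1-q))x_k$.

Below we treat $\tau\ge\tau_0$, for a large absolute constant $\tau_0\ge6$, assuming only that

$$d:=|\beta-1|\ge\sqrt{(4-h)/\tau}+50/\tau.$$

This suffices with $C_1=50+\tau_0$. Indeed, if $\tau<\tau_0$, the second hypothesis forces $\beta\ge2+2/\tau$. Since $1-q\ge1-e^{-\tau}\ge\tau/(1+\tau)$, the quadratic applies.

*Case 1: $\beta>1/2$.* In $\mathbb R^4$ let $(u_1,u_2,u_3,u_4)=(e_1,e_2,-e_1,-e_2)$. The points $x_1=0$, $x_{k+1}=x_k+\beta u_k$ form a square. We join $x_k$ to $x_k+u_k$ by a unit-speed curve $\Gamma_k$. It lies in the plane through $x_k$ spanned by $e_1,e_3$ for odd $k$, and by $e_2,e_4$ for even $k$.

- If $\beta>1$, the curve is a segment.
- If $\beta<1$, it follows a tangent from $x_k$ to the circle of radius $d$ about $x_{k+1}$. It then continues along that circle, through an angle less than $\pi$, to $x_k+u_k$.

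The four curves are congruent. Their length is $\ell\le1+\pi d$, and their unit tangents are $(1/d)$-Lipschitz. Each $\Gamma_k$ stays at distance at least $d$ from $x_{k+1}$. Consecutive planes are orthogonal and meet at $x_{k+1}$, and opposite planes are $\beta\ge d$ apart. So distinct curves are at least $d$ apart.

Put $v=\ell/t$, $\varepsilon=\ell/(\tau d)$ and $\mu=1-20\varepsilon$. For large $\tau_0$ we have $\varepsilon\le\tau^{-1/2}$. With $y_{k,j}=\Gamma_k(j\ell/T)$, prescribe for $0\le j<T$

$$g_{k,j}=(y_{k,j}-y_{k,j+1})/\eta,\qquad f_{k,j}=-(1-\mu h/4)\,vj\ell/T.$$

Each $-g_{k,j}/v$ is an average of unit tangents.

Consider indices $i<j$ on one curve, and let $n=j-i$ and $s=n\ell/T=n\eta v$. Since $v/d=\varepsilon L$,

$$\|g_i-g_j\|\le\varepsilon Ls,\qquad \big|\tfrac12\langle g_i+g_j,y_i-y_j\rangle-vs\big|\le2\varepsilon Ls^2,\qquad f_i-f_j=vs-\frac{\mu Ls^2}{4n}.$$

Equation 2 therefore holds if $\mu/n+9\varepsilon\le\|y_i-y_j\|^2/s^2$. For $n\le5$, the ratio on the right is at least $(1-s/d)^2\ge1-10\varepsilon$, which suffices. For $n>5$, it suffices that the ratio is at least $1/4$. This is true because a segment of length $a$ followed by an arc of angle $\psi\le\pi$ has squared chord at least $a^2+(2d\psi/\pi)^2\ge(a+d\psi)^2/4$.

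For points on distinct curves, the left side of Equation 2 divided by its right side is at most

$$(4-h+20\varepsilon)\frac{\ell^2}{\tau d^2}+4\varepsilon+4\varepsilon^2,\qquad\text{where}\quad \frac{\ell}{d\sqrt\tau}\le\frac1{\sqrt{4-h}+50/\sqrt\tau}+\frac\pi{\sqrt\tau}.$$

This is at most $1-20/\sqrt\tau+C/\tau$, hence at most $1$ for large $\tau_0$. Lemma 2 now gives an objective on which *SASGD* travels around the square forever.

*Case 2: $\beta\le1/2$.* Successive paths can now be arbitrarily close, so we make the data invariant under rotations. Let $\omega=1+(e^{\mathrm i\beta}-1)/\beta$. Then

$$|\omega|^2=1+2(1-\beta)(1-\cos\beta)/\beta^2\in[1.44,\,2].$$

Fix a smooth $a:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/3,\infty)$. Put $w(s)=a(s)+\omega a(1-s)$. In $\mathbb C^3=\mathbb R^6$ define

$$\Gamma(s)=\big(w(2s),\,w(2s-1),\,e^{2\pi\mathrm is}\big),\qquad R_\varphi(z_1,z_2,z_3)=(e^{\mathrm i\varphi}z_1,e^{\mathrm i\varphi}z_2,z_3).$$

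Let $y_j=\Gamma(j/T)$, $g_j=(y_j-y_{j+1})/\eta$ and $f_j=-\eta\sum_{l<j}\|g_l\|^2$. We prescribe the data $(R_\varphi y_j,R_\varphi g_j,f_j)$ for all $j<T$ and $|\varphi|\le\pi$. By symmetry, it is enough to compare $R_\varphi y_i$ with $y_j$. Put $u=|i-j|/T+|\varphi|$.

First we show that

$$cu\le\|R_\varphi y_i-y_j\|\le Cu.$$

The upper bound is immediate. If $|i-j|/T\le2/3$, the third coordinates differ by at least $c|i-j|/T$. Otherwise one first coordinate has modulus at most $1$ and the other has modulus $|\omega|\ge1.2$. In both cases the distance is at least $c|i-j|/T$. Also, one of the first two coordinates of $y_j$ has modulus at least $1$, so

$$c|\varphi|\le\|R_\varphi y_j-y_j\|\le\|R_\varphi y_i-y_j\|+C|i-j|/T.$$

Together these give the lower bound.

The first two derivatives of $\Gamma$ are bounded by absolute constants. Hence $\|g_j\|\le C/t$ and $\|R_\varphi g_i-g_j\|\le Cu/t$. Now write $f_i-f_j-\langle g_j,R_\varphi y_i-y_j\rangle$ as

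$$\big[f_i-f_j-\langle g_j,y_i-y_j\rangle\big]-\langle g_j,(R_\varphi-I)(y_i-y_j)\rangle-\langle g_j,(R_\varphi-I)y_j\rangle.$$

The bracket is $\pm\eta\sum_l\langle g_l-g_j,g_l\rangle$, summed over the steps between $i$ and $j$, so it is $O(u^2/t)$. The second term is also $O(u^2/t)$. As $T\ge6$, in each of the first two coordinates $y_j$ and $y_{j+1}$ are real multiples of one complex number. So the part of the last term proportional to $\sin\varphi$ vanishes, and that term is $O(\varphi^2/t)$.

The left side of Equation 2 is thus at most $CLu^2/\tau$, while its right side is at least $cLu^2$. Lemma 2 applies for large $\tau_0$. Finally, $y_0=(1,1,1)$ and $y_T=(\omega,\omega,1)$ give $y_0+\beta(y_T-y_0)=R_\beta y_0$. Starting from $y_0$, we get $x_{k+1}=R_\beta^ky_0$, and the gradient norm always equals $\|g_0\|>0$. □

For a fixed large $\tau$, every sufficiently small $\beta$ meets both the condition in Equation 1 and the hypothesis of Theorem 1. So that condition does not ensure convergence.

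### B. Error caused by local noise

The middle term of Equation 1 vanishes with $\gamma_p$. The actual error does not, even for short intervals. This follows from the iterate-bias example of [18], [8].

**Theorem 3.** *Let $T\ge2$ and $\tau\le1$. There is a one-dimensional problem on which, for every $\gamma_p>0$,*

$$\limsup_{K\to\infty}\bar R_K\ge cL^2\sigma^2\gamma^2M(T-1).$$

*Proof.* Take $f'(x)=L(3x+|x|)/4$ with additive Gaussian noise. Let $m(x)$ be the mean endpoint of a local path started at $x$. From $y_0=0$ we have $\mathbb Ey_{j+1}=(1-\frac{3h}4)\mathbb Ey_j-\frac h4\mathbb E|y_j|$, so $m(0)\le-\frac h{16}\sum_{j<T}\mathbb E|y_j|$.

Also, $|\sum_{l<j}\xi_l|\le|y_j|+h\sum_{l<j}|y_l|$. Summing over $j<T$ and using the Gaussian mean absolute value gives $m(0)\le-c\tau\gamma\sigma\sqrt{M(T-1)}$.

Under common noise, each step multiplies the difference of two paths by a factor in $[1-h,1]$. Thus $m(x)-x\le m(0)+\tau|x|$, and

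$$\frac1K\sum_{k\le K}\mathbb E|x_k|\ge\frac{|m(0)|}\tau+\frac{\mathbb Ex_{K+1}-x_1}{\beta\tau K}.$$

We may assume that $\bar R_K$ is bounded. Since $|f'(x)|\ge L|x|/2$, we then have $\mathbb Ex_K^2=O(K)$, and the last term tends to zero. Jensen's inequality finishes the proof. □

## III. Sparse-aggregation SGD up to the limits

Let $\rho\in[0,L]$ be any number for which $f+\frac\rho2\|\cdot\|^2$ is convex. This adds no assumption, since $\rho=L$ always qualifies. The map $y\mapsto y-\eta\nabla f(y)$ is $(1+\eta\rho)$-Lipschitz. If $y_j$ is the noiseless path from $x_k$, induction on $j\le T$ gives

$$\mathbb E\big[\|y^i_{k,j}-y_j\|^2\mid x_k\big]\le j\,e^{2\rho t}\gamma^2M\sigma^2. \tag{3}$$

### A. Convergence for short intervals

**Theorem 4.** *Let $\tau\le1$ and $\theta:=1-\beta(1-q)/2>0$. Then for every $K$,*

$$\bar R_K\le\frac C\theta\Big(\frac{D_f}{S\gamma_p}+L\sigma^2\gamma_p\Big)+\frac C{\theta^2}L^2\sigma^2\gamma^2M(T-1).$$

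By Theorem 1, the condition $\theta>0$ is necessary. The following lemma lets us reach this threshold.

**Lemma 5.** *Let $T\ge2$, $\tau\le1$ and $y_{j+1}=y_j-\eta\nabla f(y_j)$. For every point $z$,*

$$f(y_0)-f(z)\ge L\,\frac{1+q}{1-q}\left(\frac{\|z-y_0\|^2}4-\frac{\|z-y_T\|^2}{(1+q)^2}\right).$$

*Proof.* Put $r=1-h$, $W_j=\|y_j-z\|^2$ and $s_j=\|y_{j+1}-y_j\|^2$. Apply the descent lemma along the path up to $y_j$, and then from $y_j$ to $z$. For $j<T$ this gives

$$2\eta\big(f(y_0)-f(z)\big)\ge(1+r)\sum_{l<j}s_l+s_j+rW_j-W_{j+1}. \tag{4}$$

We combine these inequalities with weights $\pi_j$, defined by

$$c_j=1+r^j,\qquad \Pi_j=r^{-j}\Big(\frac1{c_T}-\frac1{c_j}\Big),\qquad\pi_j=\Pi_j-\Pi_{j+1}.$$

Note that $Y_j:=\Pi_j-r\Pi_{j+1}=h/(c_jc_{j+1})$ increases with $j$. Hence $r\pi_j-\pi_{j-1}=Y_j-Y_{j-1}\ge0$. Moreover,

$$r\pi_0=Y_0-h\Pi_0=\frac h2\Big(\frac1{1+r}-\frac{1-q}{1+q}\Big),$$

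which is nonnegative exactly when $r^{T-1}(2+r)\ge1$. Since $r\ge1-1/T$, this product is at least $5/4$ for $T=2$, at least $32/27$ for $T=3$, and at least $2.75/e$ for $T\ge4$. So all weights are nonnegative. They sum to $\Pi_0=(1-q)/(2(1+q))$.

In the weighted sum of Equation 4, the coefficient of $s_j$ is $\Pi_j+r\Pi_{j+1}\ge0$. Young's inequality gives

$$s_j\ge\Big(1-\frac{c_{j+1}}{c_j}\Big)W_j+\Big(1-\frac{c_j}{c_{j+1}}\Big)W_{j+1}=hr^j\Big(\frac{W_j}{c_j}-\frac{W_{j+1}}{c_{j+1}}\Big).$$

After substitution, the right side becomes $\sum_{j<T}(A_jW_j-B_jW_{j+1})$, where

$$c_jA_j=(r+r^j)\Pi_j-rc_{j+1}\Pi_{j+1},\qquad c_{j+1}B_j=c_j\Pi_j-c_{j+2}\Pi_{j+1}.$$

For $0<j<T$ we have $c_j(A_j-B_{j-1})=c_{j+1}Y_j-c_{j-1}Y_{j-1}=0$. The sum therefore telescopes, leaving $A_0=h/4$ and $B_{T-1}=h/(1+q)^2$. Divide by $2\eta\Pi_0$. □

*Proof of Theorem 4.* Condition on $x_k$. Let $y_j$ be the noiseless path from $x_k$, and put $g=\nabla f(x_k)$, $\Delta=y_T-x_k$ and $z=x_k+\beta\Delta$. We claim that

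$$f(x_k)-f(z)\ge\frac{\beta\theta}{4t}\|\Delta\|^2. \tag{5}$$

For $T=1$ this follows from the descent lemma. For $T\ge2$ and $\beta\ge1$, Lemma 5 and $1-q\le\tau$ give

$$f(x_k)-f(z)\ge\frac{2\theta L\,\big[(1+q)\beta+2(\beta-1)\big]}{4(1-q^2)}\|\Delta\|^2\ge\frac{\beta\theta}{2t}\|\Delta\|^2.$$

For $T\ge2$ and $\beta<1$, we have $h\le1/2$, so descent and Cauchy–Schwarz give $f(x_k)-f(y_T)\ge3\|\Delta\|^2/(4t)$. The claim then follows from $L\le1/t$ and

$$f(z)\le(1-\beta)f(x_k)+\beta f(y_T)+\tfrac L2\beta(1-\beta)\|\Delta\|^2.$$

Next, $\|\nabla f(y_j)-g\|\le((1+h)^j-1)\|g\|$, so $\|\Delta+tg\|\le(e-2)t\|g\|$. Thus $t\|g\|/4\le\|\Delta\|\le2t\|g\|$. Since $\beta\tau\le2\tau/(1-e^{-\tau})\le4$, we also have $\|\nabla f(z)\|\le9\|g\|$.

Write $x_{k+1}=z+\beta w$ with $w=\bar y_k-y_T$, and put $b^2=8L^2\sigma^2\gamma^2M(T-1)$. Equation 3 and the independence of the learners give

$$\|\mathbb Ew\|\le h\sum_{j<T}\mathbb E\|y^1_{k,j}-y_j\|\le tb,\qquad\mathbb E\|w\|^2\le t^2b^2+\frac{8T\gamma^2M\sigma^2}p.$$

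By the descent lemma at $z$ and Equation 5,

$$\frac{f(x_k)-\mathbb Ef(x_{k+1})}{\beta t}\ge\frac\theta{64}\|g\|^2-9b\|g\|-2b^2-4L\sigma^2\gamma_p.$$

Use $9b\|g\|\le\theta\|g\|^2/128+Cb^2/\theta$, take expectations and sum over $k$. As $\beta tK=S\gamma_p$, the theorem follows. □

### B. Convergence for long intervals

**Theorem 6.** *There is an absolute constant $C_0$ with the following property. Let $\tau\ge1$, $0<\theta\le1$ and*

$$|\beta-1|\le(1-\theta)\,\frac{\sqrt{4-h}}{\sqrt\tau+C_0\sqrt{\ln(2/\theta)}}. \tag{6}$$

*Then for every $K$,*

$$\bar R_K^{\rm loc}+\frac{\bar R_K}\tau\le\frac C{\theta^3}\left(\frac{D_f}{\gamma MTK}+L\sigma^2\gamma\Big[1+\Big(1-\frac1p\Big)e^{2\rho\gamma MT}\Big]\right).$$

Taking $\theta=\tau^{-1/2}$, Theorems 1 and 6 locate the boundary on both sides of $\beta=1$, as $\tau\to\infty$, at

$$|\beta-1|=\sqrt{\frac{4-h}\tau}+O\Big(\frac{\sqrt{\ln\tau}}\tau\Big).$$

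The proof is a small-gain argument in the sense of Zames [20]. The aggregation rule bounds the jumps between paths by the displacements along them. The next lemma bounds the displacements by the jumps.

**Lemma 7.** *Let $\tau\ge1$ and $0<\alpha\le1/2$. Consider any $K$ paths*

$$y_{k,j+1}=y_{k,j}-\eta(g_{k,j}+\epsilon_{k,j}),\qquad g_{k,j}=\nabla f(y_{k,j}),\qquad y_{1,0}=x_1.$$

*Let $G_k=\eta\sum_{j<T}\|g_{k,j}\|^2$ and $E_k=\eta\sum_{j<T}\|\epsilon_{k,j}\|^2$, with totals $G$ and $E$. Put*

$$\Lambda^2=\sum_{k\le K}\|y_{k,T}-y_{k,0}\|^2,\qquad d_k=y_{k+1,0}-y_{k,T},\qquad J^2=\sum_{k<K}\|d_k\|^2.$$

*Then*

$$\max\{\|g_{k,0}\|^2,\|g_{k,T}\|^2\}\le16L(G_k+E_k), \tag{7}$$

$$G\le4D_f+3E+68LJ^2, \tag{8}$$

$$\sqrt{4-h}\,\Lambda\le\Big(\frac{\sqrt\tau}{1-\alpha}+C_0\sqrt{\ln(1/\alpha)}\Big)J+C\sqrt{t(D_f+E/\alpha)}. \tag{9}$$

*Proof.* We drop $k$ when considering a single path.

*Step 1: coarse bounds.* Let $I$ be the first $\lceil1/h\rceil\le T$ step indices if $l=0$, and the last ones if $l=T$. For $j\in I$,

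$$\|g_l\|\le\|g_j\|+h\sum_{i\in I}(\|g_i\|+\|\epsilon_i\|).$$

Average over $j\in I$ and apply Cauchy–Schwarz, using $1\le h|I|\le2$. This proves Equation 7.

Set $\phi_j=f(y_j)-\frac\eta2\|g_j\|^2$. Since $h\le1$, the descent lemma gives

$$f(y_{j+1})\le\phi_j+\tfrac\eta2\|\epsilon_j\|^2. \tag{10}$$

Hence $f(y_{k,T})\le f(y_{k,0})-G_k/2+E_k/2$. By the descent lemma, Young's inequality and Equation 7,

$$f(y_{k+1,0})\le f(y_{k,T})+\tfrac14(G_k+E_k)+17L\|d_k\|^2.$$

Summing proves Equation 8.

*Step 2: the cost of a jump.* Let $n=\lceil h^{-1}\log_2(1/\alpha)\rceil$, and suppose for now that $T>2n$. Fix a point $z$ and put $W_j=\|y_j-z\|^2$ and $\widehat W_j=\|y_j-\eta g_j-z\|^2$. The upper and lower quadratic bounds at $y_j$ give

$$\big|2\eta(f(z)-\phi_j)-\widehat W_j+W_j\big|\le hW_j.$$

One direction is the usual distance estimate for weakly convex functions (e.g., see [5]). We use the other direction backward in time.

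With $\lambda=1+\alpha h$ and $e_j=\eta\|\epsilon_j\|^2/(\alpha L)$, Young's inequality gives $W_{j+1}\le\lambda(\widehat W_j+e_j)$ and $\widehat W_j\le\lambda(W_{j+1}+e_j)$. Therefore

$$2\eta(\phi_j-f(z))\le(1+h)W_j-W_{j+1}/\lambda+e_j,$$

$$2\eta(f(z)-\phi_j)\le\lambda W_{j+1}-(1-h)W_j+\lambda e_j.$$

Sum the first inequality over the first $n$ steps with weights $a^j$, where $a=1/(\lambda(1+h))$. Sum the second over the last $n$ steps with weights $b^{T-1-j}$, where $b=(1-h)/\lambda$. The distance terms telescope in both sums.

To normalize the weights, note that $(1+h)(1-a)$ and $\lambda(1-b)$ are at most $(1+\alpha)h$. Also $a^n,b^n\le2^{-hn}\le\alpha$. By Equation 10, $\phi_j\ge f(y_n)-E_k/2$ in the first sum and $\phi_j\le f(y_{T-n})+E_k/2$ in the second. With $\chi=(1-\alpha)^{-2}\ge(1+\alpha)/(1-\alpha)$, we obtain

$$f(y_n)\le f(z)+\frac{\chi L}2W_0+\frac{CE_k}\alpha,\qquad f(z)\le f(y_{T-n})+\frac{\chi L}2W_T+\frac{CE_k}\alpha.$$

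Apply the first bound to path $k+1$ and the second to path $k$, with $z$ the midpoint of the jump. This gives

$$f(y_{k+1,n})\le f(y_{k,T-n})+\frac{\chi L}4\|d_k\|^2+\frac C\alpha(E_k+E_{k+1}). \tag{11}$$

*Step 3: the decrease along a path.* We use Equation 2 in place of the descent lemma, as in the exact analysis of gradient descent [1]. Put

$$u_j=g_j+\epsilon_j,\qquad\delta_j=g_{j+1}-g_j,\qquad m_j=u_j+\frac{\delta_j-2\epsilon_j}{4-h}.$$

Then

$$\begin{aligned}\frac{f(y_j)-f(y_{j+1})}\eta&\ge\Big(1-\frac h4\Big)\|u_j\|^2+\frac12\langle\delta_j-2\epsilon_j,u_j\rangle+\frac{\|\delta_j\|^2}{4h}\\&\ge\Big(1-\frac h4\Big)\|m_j\|^2-\frac12\|\epsilon_j\|^2.\end{aligned}$$

The last step completes the square and uses $h\le1$ and $\|\delta_j-2\epsilon_j\|^2\le3\|\delta_j\|^2+6\|\epsilon_j\|^2$.

Let $P_k=\eta\sum_{j=n}^{T-n-1}m_{k,j}$. Sum over these steps, apply Cauchy–Schwarz, and connect successive paths with Equation 11. The result is

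$$\frac{4-h}{4t}\sum_k\|P_k\|^2\le D_f+\frac{\chi L}4J^2+\frac{CE}\alpha. \tag{12}$$

If $T\le2n$, set $P_k=0$, so that Equation 12 still holds.

*Step 4: the ends of a path.* The $\delta_j$ telescope in $P_k$. So $y_{k,T}-y_{k,0}+P_k$ involves at most $n'=\min(2n+1,T)$ gradients, each with coefficient at most $2\eta$ in absolute value. Each error has coefficient at most $\eta$ in absolute value. Thus

$$\Lambda\le\Big(\sum_k\|P_k\|^2\Big)^{1/2}+2\sqrt{\eta n'G}+\sqrt{tE}.$$

Insert Equations 8 and 12. Since $\eta n'\le t$ and $hn'\le C\ln(1/\alpha)$, Equation 9 follows. □

*Proof of Theorem 6.* We first convert the noise into a small gradient error, a variant of the perturbed-iterate method [14]. On each local path define $\zeta_0=0$ and $\zeta_{j+1}=(1-h)\zeta_j+\xi_j$. Then $\mathbb E\|\zeta_j\|^2\le\gamma\sigma^2/L$.

The points $\tilde y_j=y_j+\zeta_j$ form a path as in Lemma 7, with

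$$\epsilon_j=\nabla f(y_j)-\nabla f(\tilde y_j)+L\zeta_j,\qquad\mathbb E\|\epsilon_j\|^2\le4L\sigma^2\gamma.$$

Apply the lemma to the $K$ modified paths of a uniformly chosen learner $i$. From here on, $G$ and $E$ denote expectations, and $\Lambda$ and $J$ denote root mean squares. All four are finite. Equation 8 remains valid, and so does Equation 9 by Minkowski's inequality. Also $E\le4KtL\sigma^2\gamma$.

The jumps are

$$d_k=(\beta-1)(\bar y_k-x_k)+(\bar y_k-y^i_{k,T})-\zeta^i_{k,T}.$$

Given $x_k$, the learners' endpoints are independent and identically distributed. By Equation 3, the middle term has mean square at most

$$V=(1-1/p)\,e^{2\rho t}\,t\gamma\sigma^2.$$

Put $Z=\sqrt{K\gamma\sigma^2/L}$. Jensen's inequality gives $(\mathbb E\sum_k\|\bar y_k-x_k\|^2)^{1/2}\le\Lambda+Z$. Since $|\beta-1|\le2/\sqrt\tau\le2$,

$$J\le|\beta-1|\Lambda+\sqrt{KV}+3Z.$$

Insert Equation 9 with $\alpha=\theta/2$. By Equation 6, the resulting coefficient of $J$ on the right is at most $(1-\theta)/(1-\theta/2)\le1-\theta/2$. Rearranging, and using $(\beta-1)^2t\le4/L$ and $\tau\ge1$, gives

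$$LJ^2\le C\theta^{-3}\big(D_f+KtL\sigma^2\gamma+KLV\big).$$

By Equation 8, $G+E$ satisfies a bound of the same form. Finally, $\bar R_K^{\rm loc}\le2G/(Kt)+2L\sigma^2\gamma$, and Equation 7 gives $\bar R_K/\tau\le16(G+E)/(Kt)$. □

The proof also covers global momentum. Suppose $x_{k+1}-x_k=\sum_{l=0}^{k-1}b_l(\bar y_{k-l}-x_{k-l})$ with absolutely summable real coefficients. By Parseval's identity, Theorem 6 holds with $|\beta-1|$ replaced by $\sup_{|z|=1}|\sum_lb_lz^l-1|$.

### C. Tuned rates relative to $T$

**Corollary 8.** *Let $A=LD_f/K$ and $B=\sqrt{LD_f\sigma^2/(MTK)}$ be positive. There are learning rates for which*

$$R\le C\left(\sqrt{\frac{LD_f\sigma^2}S}+\Big(\frac LT+\rho\Big)\frac{D_f}K+\min\{A,B\}\right),$$

*where $R=\bar R_K$ if $A\le B$, and $R=\bar R_K^{\rm loc}$ otherwise.*

*Proof.* If $A\le B$, apply Theorem 4 with

$$\gamma=\gamma_p=\min\Big\{\frac1{LMTp},\sqrt{\frac{D_f}{L\sigma^2S}}\Big\}.$$

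Here $\tau\le\beta\tau\le1$, so $\theta\ge1/2$. The bound is $C(A+\sqrt{LD_f\sigma^2/S})$.

Otherwise take $\beta=1$ and choose $\gamma$ so that $\tau=\min\{T,L/\rho,A/B\}\ge1$. Then $h\le1$, $\rho t\le1$ and $L\sigma^2\gamma\le B$. Theorem 6 with $\theta=1$ gives the bound $C(A/\tau+B)$. □

## IV. Comparison with earlier guarantees

### A. Range of learning rates

| Analysis | Setting | Condition |
|---|---|---|
| [22], [16], [12] | Non-convex | $\beta=1$, $\tau=O(1)$ |
| [19] | Non-convex | $\tau\le1/8$, $\beta\tau\le1$ |
| [17] | Non-convex, $p=1$ | $0\le1-\beta=O(1/\tau)$ |
| [11] | Convex | $h+(\beta-1)_+\tau\le1/4$ |
| Theorems 1, 4 | Non-convex, $\tau\le1$ | $\beta(1-q)<2$, exact |
| Theorems 1, 6 | Non-convex, $\tau\to\infty$ | $\lvert\beta-1\rvert<(1+o(1))\sqrt{(4-h)/\tau}$, sharp |

TABLE II: Conditions for a convergence guarantee

For $\gamma\le\gamma_p$, which includes the tuning used in [4], Theorem 4 recovers Equation 1 up to an absolute constant. Theorem 3 shows that its last term has the correct order.

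For $\beta$ near $1$, the longest admissible interval has order $(\beta-1)^{-2}$, compared with $|\beta-1|^{-1}$ in [17]. On convex problems with $h\le1/4$, every $\beta\le1$ is safe for all $T$ [11]. Theorem 1 shows that this fails without convexity.

### B. Convergence rate

For identically distributed data, the weakly convex bound of Luo *et al.* [13] has the form of Corollary 8 with $A^{1/3}B^{2/3}$ in place of $\min\{A,B\}$. Our term is never larger, and it decays as $T^{-1/2}$ instead of $T^{-1/3}$.

For example, let $L=D_f=\sigma=M=1$, $T=K^3$ and $\rho\le1/K$. The bound improves from $K^{-5/3}$ to $K^{-2}$. In this regime it matches the guarantee for a single learner, so it shows that averaging does no harm, but it gives no speedup in $p$.

## V. Conclusion

For short intervals, *SASGD* admits a guarantee on all smooth non-convex objectives exactly when it is stable on the quadratic $Lx^2/2$. For long intervals, its global step must stay within $(1+o(1))\sqrt{(4-h)/\tau}$ of model averaging, and staying within this distance is sufficient.

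Several questions remain open. For moderate $\tau>1$, the window is determined only up to a constant factor, and local steps with $h>1$ are not covered. The absolute constants in the error bounds are not optimized. For $p\ge2$, the noise term in Theorem 6 grows exponentially in $\rho\gamma MT$, and we do not claim that this term is tight.
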